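# Number and weights of the eigenvectors localized on one site of a structured random matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ matrices $H=W\tilde HW+D$, where $\tilde H$ belongs to the Gaussian Unitary Ensemble and $W$, $D$ are deterministic diagonal matrices, and ask how many eigenvectors can keep a fixed fraction of their norm on the same site $x$. The entries $w_j$ of $W$ are bounded above and away from zero, $D$ is arbitrary, and the energies of the eigenvectors must differ by at least a large multiple of $\sqrt{\ln N/N}$. We prove that, with high probability, $n\ge2$ such eigenvectors can exist only if $w_x^2>n\min_jw_j^2$, and we find the asymptotically optimal bound on their total weight on the site. The result holds for all sites simultaneously, and in this form the order of the energy separation cannot be reduced. When the other sites fall into $n-1$ macroscopic classes of smaller amplitude, the bound turns, as $N\to\infty$, into a sum rule independent of $D$. All positive weights obeying this rule occur. The simplest form of the bound extends to all variance profiles bounded above and away from zero.

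## 1. Introduction

In the classical ensembles of random matrix theory no basis vector is preferred to another. An eigenvector of the Gaussian Unitary Ensemble (GUE) is uniformly distributed on the unit sphere, and all its components vanish as the size of the matrix grows.

This changes when the sites have their own energies and couplings. A simple model of this kind is

$$H=W\tilde HW+D,\tag{1}$$

where $\tilde H$ is an $N\times N$ GUE matrix with entries of variance $1/N$, and $W$, $D$ are real diagonal matrices with entries $w_j$, $d_j$. Matrices of similar structure describe, for example, linearized neural networks [1]. We take $W$ and $D$ deterministic, with amplitudes $w_j>0$ satisfying

$$1\le w_j^2\le K\tag{2}$$

for a constant $K$. Nothing is assumed about $D$.

Truong and Ossipov [2] calculated the moments of the eigenvectors of (1) by the supersymmetry method. In their formula the component on a site $x$ is enhanced near the resonance $E=d_x+w_x^2t$, where $t$ is the real part of the saddle point. They suggested tuning $d_x$ and $w_x$ in order to control this component. However, $t$ depends on $E$ and on all the other entries of $W$ and $D$, so a site may resonate at several energies. This leads to our question: if $D$ can be chosen freely, how many eigenvectors can be localized on one site, and with what weights? Here localized means that $|\psi_x|^2$ stays of order one.

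Much is known about the eigenvectors when $W=1$. Their distribution in the Rosenzweig–Porter model is studied in [3, 4], and estimates uniform in the deformation are proved in [5]. For a given limiting spectrum, outliers and their eigenvectors are described by subordination functions [6, 7], and in unitarily invariant models a single spike can produce several outliers [8]. If $D=0$ and all amplitudes but $w_x$ equal one, a pair of outliers appears at $w_x^2=2$, a threshold familiar from bordered GUE matrices [9] and from Erdős–Rényi graphs [10].

The closest earlier result belongs to free probability. Suppose that $w_j=1$ for $j\ne x$ and that $N\to\infty$ with a fixed limiting law of $D$. The spectral measure of $x$ then lies, after rescaling, in the range of the transformation $\mathbb B_{1/w_x^2}$ of Belinschi and Nica [11]. The known description of the atoms of such measures [11, 12] gives the limiting form of inequality (3) below in this special case. We are not aware of a corresponding result for general $W$, or of one at finite $N$.

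Our main result holds at finite $N$, with high probability, for every $W$ satisfying (2) and every $D$. Suppose that $n\ge2$ eigenvectors have weights $Z_a=|\psi^a_x|^2\ge\epsilon$, and that their energies differ by at least a large multiple of $\sqrt{\ln N/N}$. Then $w_x^2>n\,w_{\min}^2$, where $w_{\min}=\min_jw_j$, and up to a small error

$$\sum_{a=1}^nZ_a\le1-(n-1)\,\frac{w_{\min}^2}{w_x^2-w_{\min}^2}.\tag{3}$$

In fact we prove a stronger inequality, which involves the amplitudes of the $n-1$ weakest types of sites.

We also show that this inequality is optimal. For finitely many types of amplitude smaller than $w_x$, the localized eigenvectors at $N\to\infty$ are determined by a matrix of fixed size. When their number is one more than the number of types, their weights obey an exact sum rule, and there is no other restriction on these weights.

Section 2 contains the general inequality. In Section 3 we solve the model with finitely many types, and in Section 4 we extend (3) to other variance profiles. Section 5 gives conclusions. The probabilistic estimates are collected in two appendices.

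## 2. Number and weights of the localized eigenvectors

Let $\psi^\alpha$ be the normalized eigenvectors of $H$ and $E_\alpha$ the eigenvalues. The spectral measure of the site $x$ is

$$\rho_x=\sum_\alpha|\psi_x^\alpha|^2\,\delta_{E_\alpha}.$$

Fix $\epsilon\in(0,1)$, a width $\ell\ge\sqrt{\ln N/N}$ and a separation $\Delta>\ell$. We say that $x$ has $n$ *peaks* with weights $Z_1,\dots,Z_n$ if there are intervals $I_1,\dots,I_n$, of length at most $\ell$ and at mutual distance at least $\Delta$, such that $Z_a=\rho_x(I_a)\ge\epsilon$. Clearly $n\le1/\epsilon$. An interval may consist of a single eigenvalue, so the definition covers localized eigenvectors as well as narrow resonances.

We put

$$\eta=\sqrt{\ell\Delta},\qquad \delta=\frac\ell\eta=\frac\eta\Delta=\sqrt{\frac\ell\Delta}.$$

All constants, denoted by $C$ or implied by $O(\cdot)$, depend only on $K$ and $\epsilon$. We assume that $\delta$ is sufficiently small in terms of $K$ and $\epsilon$.

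Let $G(z)=(z-H)^{-1}$, and introduce the self-energies

$$\Sigma_j(z)=\frac1N\sum_ls_{jl}\,G_{ll}(z),\qquad s_{jl}=w_j^2w_l^2.\tag{4}$$

The following statement, proved in Appendix A, is the only probabilistic input of this section.

**Lemma.** *With probability at least $1-CN^{-10}$ the following holds. Whenever a site $x$ has $n$ peaks with weights $Z_a$, there are points $z_1,\dots,z_n$ with $\operatorname{Im}z_a=\eta$ such that*

$$\frac1{G_{jj}(z_a)}=z_a-d_j-\Sigma_j(z_a)+O(\ell)\quad\text{for all }j,\tag{5}$$

*and the quantities*

$$F_j^{ab}=1-\frac{\Sigma_j(z_a)-\overline{\Sigma_j(z_b)}}{z_a-\bar z_b}\tag{6}$$

*satisfy*

$$F_x^{ab}=O(\delta)\quad(a\ne b),\qquad 1\le F_x^{aa}\le\frac{1+C\delta}{Z_a}.\tag{7}$$

Equation (5) is an approximate form of the saddle-point equation of [2]. We will not compare $G$ with the exact solution of that equation. No stability estimate is therefore needed, and this is why $D$ can be arbitrary.

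Write $v=w_x^2$, and denote the average over the sites by $\langle\cdot\rangle$. By (4), $\Sigma_j(z_a)=w_j^2\tau_a$, where $\tau_a=N^{-1}\sum_lw_l^2G_{ll}(z_a)$ has negative imaginary part. Define

$$M_j^a=\frac{w_j^2}{z_a-d_j-w_j^2\tau_a},\qquad Q_{ab}=\big\langle M^a\overline{M^b}\big\rangle,\qquad y_{ab}=-\frac{\tau_a-\bar\tau_b}{z_a-\bar z_b}.$$

Then $F_x^{ab}=1+vy_{ab}$ and $y_{aa}>0$.

Since $\ell|M_j^a|\le K\delta$, equation (5) gives $w_j^2G_{jj}(z_a)=M_j^a+O(\ell|M_j^a|^2)$. Hence

$$\tau_a=\langle M^a\rangle+O(\ell Q_{aa}).$$

We subtract the complex conjugate of the same relation for $b$ and use

$$M_j^a-\overline{M_j^b}=-(z_a-\bar z_b)\,(w_j^{-2}+y_{ab})\,M_j^a\overline{M_j^b}.$$

As $|z_a-\bar z_b|\ge2\eta$, we obtain

$$y_{ab}(1-Q_{ab})=\big\langle w^{-2}M^a\overline{M^b}\big\rangle+O\big(\delta(Q_{aa}+Q_{bb})\big).\tag{8}$$

For $a=b$ the right-hand side is at least $(K^{-1}-C\delta)Q_{aa}>0$. Therefore $Q_{aa}<1$, and $|Q_{ab}|<1$ by the Cauchy–Schwarz inequality.

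Consider now the Hermitian matrix

$$\Gamma_{ab}=1-Q_{ab}+v\big\langle w^{-2}M^a\overline{M^b}\big\rangle.$$

Each diagonal entry is a convex combination of $1$ and the numbers $v/w_j^2$, so $K^{-1}\le\Gamma_{aa}\le K$. By (8),

$$\Gamma_{ab}=(1-Q_{ab})F_x^{ab}+O(\delta).$$

It follows from (7) that

$$\Gamma_{ab}=O(\delta)\quad(a\ne b),\qquad Z_a\le\frac{1-Q_{aa}}{\Gamma_{aa}}+C\delta.\tag{9}$$

The number $M_j^a$ depends on $j$ only through the pair $(w_j^2,d_j)$, which we call the *type* of the site. Let $(v_i,h_i)$, $i=1,\dots,k$, be the distinct types, ordered so that

$$v_1\le v_2\le\dots\le v_k.$$

An amplitude appears in this list once for each value of $d_j$ that accompanies it, and $k$ may be as large as $N$. Let $c_i$ be the fraction of sites of type $i$, let $M^a_{(i)}$ be the value of $M^a$ on them, and put $\lambda_i=v/v_i-1$. Thus $\lambda_1\ge\dots\ge\lambda_k>-1$.

Define vectors $m_0,\dots,m_k\in\mathbb C^n$ by

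$$(m_0)_a=\Gamma_{aa}^{-1/2},\qquad (m_i)_a=\sqrt{c_i}\,M^a_{(i)}\,\Gamma_{aa}^{-1/2}.$$

The matrix $A=m_0m_0^*+\sum_{i=1}^k\lambda_im_im_i^*$ has entries $\Gamma_{ab}/\sqrt{\Gamma_{aa}\Gamma_{bb}}$. Since $n\le1/\epsilon$, the relations (9) imply

$$\|A-1\|\le C\delta,\qquad \sum_aZ_a\le|m_0|^2-\sum_{i=1}^k|m_i|^2+C\delta.\tag{10}$$

To estimate the last expression we use a variant of the proof of Ky Fan's trace inequality. Set $m_i=0$ for $i>k$. By the Gram–Schmidt procedure there is an orthonormal basis $p_0,\dots,p_{n-1}$ of $\mathbb C^n$ in which $p_r$ is orthogonal to $m_0,\dots,m_{r-1}$. Let

$$B_r=\sum_{i=1}^k|p_r^*m_i|^2,\qquad\text{so that}\qquad\sum_{r=0}^{n-1}B_r=\sum_{i=1}^k|m_i|^2.$$

The vector $m_0$ is parallel to $p_0$, and $\lambda_i>-1$. Hence

$$|m_0|^2-B_0\le p_0^*Ap_0\le1+C\delta.\tag{11}$$

For $1\le r\le n-1$ we have

$$1-C\delta\le p_r^*Ap_r=\sum_{r\le i\le k}\lambda_i|p_r^*m_i|^2.$$

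The sum must be positive, so $r\le k$ and $\lambda_r>0$. The sum is then at most $\lambda_rB_r$, which gives

$$B_r\ge\frac{1-C\delta}{\lambda_r}.\tag{12}$$

Substituting (11) and (12) into (10), we find

$$\sum_aZ_a+(1-C\delta)\sum_{r=1}^{n-1}\frac1{\lambda_r}\le1+C\delta.$$

In particular the second sum is bounded, so the factor $1-C\delta$ can be absorbed into the error on the right. Since $\sum_aZ_a\ge\epsilon$, the second sum is strictly less than one for small $\delta$. We have proved the following result.

**Theorem 1.** *For every $K\ge1$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $N\ge2$, let $W$ satisfy (2), let $D$ be any real diagonal matrix, and let $\ell\ge\sqrt{\ln N/N}$ and $\Delta\ge C\ell$. Then, with probability at least $1-CN^{-10}$, every site $x$ with $n\ge2$ peaks satisfies $n-1\le k$, $v_{n-1}<w_x^2$ and*

$$\sum_{a=1}^nZ_a+\sum_{i=1}^{n-1}\frac{v_i}{w_x^2-v_i}\le1+C\sqrt{\ell/\Delta}.\tag{13}$$

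*On the same event,*

$$\sum_{i=1}^{n-1}\frac{v_i}{w_x^2-v_i}<1,\qquad\text{and hence}\qquad n<\frac{w_x^2}{w_{\min}^2}.\tag{14}$$

Replacing every $v_i$ in (13) by $v_1=w_{\min}^2$ gives (3). If $w_x^2\le2w_{\min}^2$, the site has at most one peak, whatever $D$ is. This includes the case $W=1$. The first condition in (14) can be stronger than the second. For example, if $v_1=1$ and $v_2=2$, three peaks require $w_x^2>3+\sqrt3$.

The order $\sqrt{\ln N/N}$ of the separation cannot be reduced. Take $N$ even, $W=1$ and $d_{2j-1}=d_{2j}=jN$. The $N/2$ diagonal blocks of $\tilde H$ of size two are independent. With probability of order $N^{-1/2}$, a given block has an off-diagonal entry of squared modulus at least $\ln N/(2N)$ and diagonal entries differing by at most $N^{-1/2}$. Such a block therefore exists with probability tending to one.

On the event $\|\tilde H\|\le3$, eliminating the other sites changes this block by $O(1/N)$. It thus produces two eigenvectors with weights $1/2+o(1)$ on the same site, at energies more than $\sqrt{\ln N/N}$ apart. At the larger separation required in Theorem 1, only one is allowed.

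## 3. Model with finitely many types of sites

We now let $N\to\infty$ with the types fixed. The site $x$ has $w_x^2=v$ and $d_x=d$. For $i=1,\dots,k$ there are $N_i$ sites of type $(v_i,h_i)$, where

$$1\le v_i<v,\qquad N_i/N\to c_i>0,\qquad\sum_ic_i\le1.\tag{15}$$

Any remaining sites are *detuned*: they satisfy (2) and have $d_j\ge N$. In this section $k$ counts only the types in (15).

For $\operatorname{Im}z>0$ the saddle-point equation

$$\tau=\sum_{i=1}^kc_iM_i,\qquad M_i=\frac{v_i}{z-h_i-v_i\tau},\tag{16}$$

has a unique solution with $\operatorname{Im}\tau<0$. It has the form $\tau(z)=\int(z-E)^{-1}\nu(dE)$, where $\nu$ is a finite positive measure with the same compact support as the limiting density of states [13, 14]. In Appendix B we show that $\rho_x$ converges weakly in probability to the probability measure $\rho$ given by

$$\int\frac{\rho(dE)}{z-E}=\frac1{z-d-v\tau(z)}.\tag{17}$$

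To find the atoms of $\rho$, put

$$\gamma_i=\frac{v_i}{v-v_i},\qquad\mu_i=h_i+\gamma_i(h_i-d),\qquad\beta_i=v\sqrt{c_i\gamma_i},\tag{18}$$

and define two matrices with indices $0,\dots,k$:

$$T=\begin{pmatrix}d&\beta_1&\cdots&\beta_k\\ \beta_1&\mu_1&&\\ \vdots&&\ddots&\\ \beta_k&&&\mu_k\end{pmatrix},\qquad J=\operatorname{diag}(1,-\gamma_1,\dots,-\gamma_k).\tag{19}$$

Suppose that $\rho$ has an atom of mass $Z$ at $E$. By (17), as $z=E+i\eta\to E$,

$$\tau(z)\to\frac{E-d}v,\qquad-\frac{\operatorname{Im}\tau(z)}\eta\to y,\qquad 1+vy=\frac1Z.$$

The imaginary part of (16) reads

$$-\frac{\operatorname{Im}\tau}{\eta}\Big(1-\sum_ic_i|M_i|^2\Big)=\sum_i\frac{c_i|M_i|^2}{v_i}.\tag{20}$$

Thus $\sum_ic_i|M_i|^2<1$, and the $M_i$ stay bounded. Since $1/M_i\to(E-\mu_i)/(v\gamma_i)$, we conclude that $E\ne\mu_i$. The limit of (16) is

$$E-d=\sum_i\frac{\beta_i^2}{E-\mu_i}.\tag{21}$$

This says that $Tu=Eu$ for the vector with $u_0=1$ and $u_i=\beta_i/(E-\mu_i)$.

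In the limit $c_iM_i^2=\gamma_iu_i^2$, so that $1-\sum_ic_iM_i^2=u^{\mathsf T}Ju$. As $v\gamma_i/v_i=1+\gamma_i$, equation (20) becomes

$$vy\;u^{\mathsf T}Ju=\sum_i(1+\gamma_i)u_i^2=|u|^2-u^{\mathsf T}Ju.$$

Hence

$$Z=\frac{u^{\mathsf T}Ju}{|u|^2}.\tag{22}$$

Conversely, let $Tu=Eu$ and $u^{\mathsf T}Ju>0$. Then $u_0\ne0$, and $\beta_iu_0=(E-\mu_i)u_i$ shows that $E\ne\mu_i$ and that $E$ is a simple eigenvalue. Equation (21) holds, so $z=E$, $\tau=(E-d)/v$ is a real solution of (16) with $\sum_ic_iM_i^2<1$.

We now argue as Silverstein and Choi [15] do for sample covariance matrices. By the implicit function theorem this solution extends analytically to a neighbourhood of $E$. It is real for real $z$, and its derivative at $E$ is

$$-\frac{\sum_ic_iM_i^2/v_i}{1-\sum_ic_iM_i^2}<0.$$

It therefore has negative imaginary part just above the real axis, and coincides with $\tau(z)$ by uniqueness. Consequently an interval around $E$ is disjoint from the support of $\nu$. The implicit function theorem applies with the $c_i$ as parameters, so one interval serves for all fractions sufficiently close to the $c_i$.

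The denominator in (17) has a simple zero at $E$. Thus $E$ is an isolated atom of $\rho$, with mass (22). Appendix B shows that each such atom is carried by a single eigenvector, and we arrive at the following description.

**Theorem 2.** *Consider the model (15). For each unit eigenvector $u$ of $T$ with eigenvalue $E$ and $u^{\mathsf T}Ju>0$, there is an eigenvector $\psi^\alpha$ of $H$ such that*

$$E_\alpha\to E,\qquad|\psi_x^\alpha|^2\to u^{\mathsf T}Ju$$

*in probability. The maximum of $|\psi_x^\alpha|^2$ over all other eigenvectors tends to zero in probability. If there are $k+1$ localized eigenvectors, their limiting weights satisfy*

$$\sum_{a=1}^{k+1}Z_a=\operatorname{tr}J=1-\sum_{i=1}^k\frac{v_i}{v-v_i}.\tag{23}$$

The last statement follows by summing (22) over an orthonormal eigenbasis of $T$. The right-hand side of (23) depends neither on $D$ nor on the fractions $c_i$.

For $k=1$, $v_1=c_1=1$, $D=0$ and $v>2$, we recover the known pair of outliers [9, 10]. Their energies are $\pm v/\sqrt{v-1}$ and their weights are $(v-2)/(2v-2)$. More generally, if $D=0$ then $T$ has rank two and its null vectors have $u_0=0$. The model then has at most two localized eigenvectors, so a third requires both $W$ and $D$.

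For an example with three, take $v=4$, $d=0$, $v_1=v_2=1$, $c_1=c_2=1/2$ and $h_{1,2}=\pm\sqrt{3/2}$. The energies are $0$ and $\pm\sqrt8$, and each weight equals $1/9$.

We turn to the inverse problem. Let $n=k+1$, and prescribe energies $E_1<\dots<E_n$ and positive weights $Z_a$ satisfying (23). Consider the compact convex set

$$\mathcal Q=\Big\{q\in\mathbb R^n:\ q_a\ge Z_a,\ \sum_aq_a=1\Big\}.$$

For $q\in\mathcal Q$ the function $g(z)=\sum_aq_a/(z-E_a)$ has one simple zero $\mu_i$ in each interval $(E_i,E_{i+1})$. Its reciprocal is

$$\frac1{g(z)}=z-d-\sum_{i=1}^k\frac{\beta_i^2}{z-\mu_i},\qquad d=\sum_aq_aE_a,\qquad\beta_i^2=-\frac1{g'(\mu_i)}>0.$$

These numbers define a matrix $T(q)$ of the form (19) with $[(z-T)^{-1}]_{00}=g(z)$, as in the classical inverse problem for such matrices [16]. Its eigenvalues are the $E_a$, and its unit eigenvectors $u^a$ satisfy

$$(u_0^a)^2=q_a,\qquad(u_i^a)^2=\frac{q_a\beta_i^2}{(E_a-\mu_i)^2}.$$

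These expressions are continuous on $\mathcal Q$. Since $\sum_a(u_i^a)^2=1$ for each $i$, the sum rule shows that the map

$$q\mapsto\Big(Z_a+\sum_{i=1}^k\gamma_i(u_i^a)^2\Big)_{a=1}^n$$

sends $\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point, at which $(u^a)^{\mathsf T}Ju^a=Z_a$ for every $a$.

Solving (18) gives $h_i=(\mu_i+\gamma_id)/(1+\gamma_i)$ and $c_i=\beta_i^2/(v^2\gamma_i)$. The types are distinct because the $\mu_i$ are distinct. Finally, $v^2\gamma_i\ge v$ and

$$\sum_i\beta_i^2=(T^2)_{00}-d^2=\sum_aq_a(E_a-d)^2\le\frac{(E_n-E_1)^2}4.$$

This proves the converse of the sum rule.

**Theorem 3.** *Let $1\le v_1,\dots,v_k<v$ and $n=k+1$. Let $Z_1,\dots,Z_n>0$ satisfy (23), and let $E_1<\dots<E_n$ with $E_n-E_1\le2\sqrt v$. Then there are $d$, $h_i$ and $c_i>0$, with*

$$\sum_ic_i\le\frac{(E_n-E_1)^2}{4v},$$

*for which the model (15) has exactly $n$ eigenvectors localized on $x$, with limiting energies $E_a$ and limiting weights $Z_a$.*

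Theorem 1 is therefore optimal for every fixed list of amplitudes. Given $n\ge2$ with $v_{n-1}<w_x^2$ that satisfies the first condition in (14), apply Theorem 3 to $v_1,\dots,v_{n-1}$ and give the remaining amplitudes to detuned sites. The left-hand side of (13) then tends to one.

We can also answer the question of the introduction with $W$ prescribed. Suppose that $w_x$ and $w_{\min}$ are fixed, that $w_x^2>2w_{\min}^2$, and that the value $w_{\min}$ is taken on a positive fraction of the sites. In Theorem 3 choose all $v_i=w_{\min}^2$ and take the energies close together, so that $\sum_ic_i$ is less than this fraction. Detune all other sites. Together with (14), this shows that the largest number of peaks attainable by a choice of $D$, for small $\epsilon$ and large $N$, is exactly

$$\big\lceil w_x^2/w_{\min}^2\big\rceil-1.$$

## 4. Model with an arbitrary variance profile

It is natural to ask whether variances that do not factorize can produce more peaks. Consider

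$$H_{jl}=\sqrt{s_{jl}}\,\tilde H_{jl}+d_j\delta_{jl},\qquad1\le s_{jl}=s_{lj}\le K^2,\tag{24}$$

and define

$$r_x=\max_{j,l}\frac{s_{xl}}{s_{jl}}.$$

For the model (1) this equals $w_x^2/w_{\min}^2$. The Lemma is proved in Appendix A for (24), and we keep the notation of Section 2.

Put $g_j^a=G_{jj}(z_a)$ and

$$P_j^{ab}=-\frac{g_j^a-\overline{g_j^b}}{z_a-\bar z_b}=\big(G(z_a)G(z_b)^*\big)_{jj}.$$

Equations (5) and (6) give

$$F_j^{ab}=1+\frac1N\sum_ls_{jl}P_l^{ab},\qquad P_j^{ab}=g_j^a\overline{g_j^b}\,\big(F_j^{ab}+O(\delta)\big).\tag{25}$$

Since $P_l^{aa}\ge|g_l^a|^2$, it follows from (7) that

$$1\le F_j^{aa}\le K^2F_x^{aa}\le C,\qquad\frac1N\sum_l|g_l^a|^2\le C.\tag{26}$$

Let $r=\max(r_x,3/2)$. We separate the common part $\Sigma_x/r$ from all the self-energies, in analogy with the subordination change of variable in [11, 17]. Define

$$U^{ab}=1+\frac{F_x^{ab}-1}r,\qquad L^{ab}_{jl}=\frac1N\Big(s_{jl}-\frac{s_{xl}}r\Big)g_l^a\overline{g_l^b}.$$

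The coefficients $s_{jl}-s_{xl}/r$ are non-negative. By (25) and (26),

$$F_j^{ab}=U^{ab}+\sum_lL_{jl}^{ab}F_l^{ab}+O(\delta).\tag{27}$$

The matrix $L^{aa}$ has non-negative entries, and $U^{aa}\ge1$. Hence, componentwise,

$$L^{aa}F^{aa}\le F^{aa}-\tfrac12\le\vartheta F^{aa}$$

for a constant $\vartheta<1$. By (26), the row sums of $(L^{aa})^m$ are at most $C\vartheta^m$. Writing matrix powers as sums over paths and applying the Cauchy–Schwarz inequality, we get the same bound for the absolute row sums of $(L^{ab})^m$.

We can therefore solve (27) by iteration:

$$F_x^{ab}=U^{ab}\Phi_{ab}+O(\delta),\qquad\Phi_{ab}=1+\sum_{m\ge1}\sum_l\big[(L^{ab})^m\big]_{xl}.\tag{28}$$

A path $x,l_1,\dots,l_m$ contributes to $\Phi_{ab}$ a non-negative multiple of $\pi_a\bar\pi_b$, where $\pi_a=g^a_{l_1}\cdots g^a_{l_m}$. Thus the matrix with entries $\Phi_{ab}-1$ is positive semidefinite.

For $a\ne b$, (7) gives $U^{ab}=1-1/r+O(\delta)$, which is bounded away from zero. Hence $\Phi_{ab}=O(\delta)$. For the diagonal entries put

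$$\zeta_a=\frac{U^{aa}}{F_x^{aa}}=\frac1r+\frac{1-1/r}{F_x^{aa}}\in(0,1].$$

Then $\zeta_a\Phi_{aa}=1+O(\delta)$ by (28), and positivity yields

$$\Big(\sum_a\zeta_a\Big)^2\le\sum_{a,b}\zeta_a\zeta_b\Phi_{ab}\le(1+C\delta)\sum_a\zeta_a.$$

By (7), $r\zeta_a\ge1+(r-1)Z_a-C\delta$. Therefore

$$n+(r-1)\sum_aZ_a\le r+C\delta.$$

For $n\ge2$ and small $\delta$ this forces $r>3/2$, so $r=r_x$. It also gives $n<r_x$, because $(r-1)\sum_aZ_a\ge\epsilon$.

**Theorem 4.** *For every $K\ge1$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $H$ be given by (24), with $N\ge2$ and arbitrary real $d_j$, and let $\ell\ge\sqrt{\ln N/N}$ and $\Delta\ge C\ell$. Then, with probability at least $1-CN^{-10}$, every site $x$ with $n\ge2$ peaks satisfies*

$$n<r_x,\qquad\sum_{a=1}^nZ_a\le1-\frac{n-1}{r_x-1}+C\sqrt{\ell/\Delta}.$$

By Theorem 3 both bounds are attained as $N\to\infty$ by matrices of the form (1). Thus the structured matrices are extremal among the profiles (24) with a given $r_x$.

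## 5. Conclusions

For amplitudes bounded above and away from zero, the number of well-separated eigenvectors localized on a site of $W\tilde HW+D$ is limited by $W$ alone. Their total weight on the site obeys the optimal bound (13). In the model with finitely many types, a suitable choice of $D$ distributes the available weight among them in any prescribed way.

The law of $\tilde H$ enters Theorems 1 and 4 only through the independence and variance of its entries and the two tail bounds of Appendix A. These theorems therefore hold for the Gaussian Orthogonal Ensemble as well.

Our results do not cover the Gaussian amplitudes considered in [2], which violate (2), or non-commuting $W$ and $D$. It also remains open whether the refined inequality (13) has an analogue for general variance profiles.

## Appendix A. Proof of the Lemma

We work with the model (24), which contains (1). The first step is the Schur complement estimate that is standard in proofs of local laws [18].

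Fix $j$ and $z$ with $\operatorname{Im}z=\eta\ge\ell\ge\sqrt{\ln N/N}$. Let $G^{(j)}$ be the resolvent of $H$ with row and column $j$ removed, and put

$$S=\operatorname{diag}(s_{jl})_{l\ne j},\qquad R=S^{1/2}G^{(j)}S^{1/2},\qquad\xi=(\tilde H_{lj})_{l\ne j}.$$

The vector $\xi$ is independent of $R$, and

$$\frac1{G_{jj}}=z-d_j-\sqrt{s_{jj}}\,\tilde H_{jj}-\xi^*R\xi.$$

With the convention $G^{(j)}_{jj}=0$, we have the identities

$$G_{ll}-G^{(j)}_{ll}=\frac{G_{lj}G_{jl}}{G_{jj}},\qquad\sum_l|G_{lj}|^2=\sum_l|G_{jl}|^2=\frac{|\operatorname{Im}G_{jj}|}\eta.$$

They give

$$\big|\Sigma_j-N^{-1}\operatorname{tr}R\big|\le\frac{K^2}{N\eta}\le C\ell.$$

Moreover $\|R\|\le K^2/\eta$, and the second identity applied to $G^{(j)}$ gives

$$\|R\|_{\rm HS}^2\le\frac{K^2|\operatorname{Im}\operatorname{tr}R|}\eta\le CN\Big(1+\frac{|\operatorname{Im}\Sigma_j|}\eta\Big).$$

We use two tail bounds, each valid outside an event of probability $CN^{-13}$. The first is $|\tilde H_{jl}|\le C\sqrt{\ln N/N}$ for a given entry. The second is the Hanson–Wright inequality [19], in the form

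$$\big|\xi^*R\xi-N^{-1}\operatorname{tr}R\big|\le\frac CN\Big(\sqrt{\ln N}\,\|R\|_{\rm HS}+\ln N\,\|R\|\Big).$$

Combining these estimates, we obtain, with probability at least $1-CN^{-13}$,

$$\Big|\frac1{G_{jj}}-(z-d_j-\Sigma_j)\Big|\le C\ell\Big(1+\frac{|\operatorname{Im}\Sigma_j|}\eta\Big)^{1/2}.\tag{A.1}$$

If all entries obey the first bound, then $\|H-D\|\le CN\ell$, so every eigenvalue lies within $CN\ell$ of some $d_j$. The point of $\ell\mathbb Z$ nearest to an eigenvalue then belongs to a deterministic set $\Lambda$ of at most $CN^2$ points. By a union bound, with probability at least $1-CN^{-10}$, all entries obey the first bound and (A.1) holds for all $j$ and all $z\in\Lambda+i\eta$. We work on this event.

Let $x$ have $n$ peaks. Each interval $I_a$ contains an eigenvalue. Let $\operatorname{Re}z_a$ be the nearest point of $\ell\mathbb Z$, and let $\operatorname{Im}z_a=\eta$. All of $I_a$ lies within $2\ell$ of $\operatorname{Re}z_a$, so

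$$|G_{xx}(z_a)|\ge|\operatorname{Im}G_{xx}(z_a)|\ge\frac{Z_a}{\eta(1+4\delta^2)}.$$

Put $f_a=z_a-d_x-\Sigma_x(z_a)$. Its imaginary part equals $\eta+|\operatorname{Im}\Sigma_x(z_a)|$. Thus (A.1) with $j=x$ gives

$$\frac{|f_a|}\eta\le\frac{1+4\delta^2}{Z_a}+C\delta\Big(\frac{|f_a|}\eta\Big)^{1/2}.$$

Since $Z_a\ge\epsilon$, this implies first that $|f_a|\le C\eta$, and then that $|f_a|\le(1+C\delta)\eta/Z_a$.

All the numbers $\operatorname{Im}G_{ll}$ have the same sign. Hence, for every $j$,

$$|\operatorname{Im}\Sigma_j(z_a)|\le K^2|\operatorname{Im}\Sigma_x(z_a)|\le C\eta,$$

and (A.1) yields (5). Finally,

$$F_x^{ab}=\frac{f_a-\bar f_b}{z_a-\bar z_b}.$$

For $a=b$ this equals $\operatorname{Im}f_a/\eta$. For $a\ne b$ the denominator has modulus at least $\Delta-\ell\ge\Delta/2$. The bounds on $f_a$ now give (7). ∎

## Appendix B. Convergence of the localized eigenvectors

Consider the model (15). Fix $z$ with $\operatorname{Im}z\ge2K$, and apply (A.1) with $\ell=\sqrt{\ln N/N}$. The detuned sites and the site $x$ contribute $o(1)$ to $\tau_N=N^{-1}\sum_jw_j^2G_{jj}(z)$. Thus $\tau_N$ satisfies (16) up to an error tending to zero in probability.

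On the half-plane $\operatorname{Im}\tau\le0$ the right-hand side of (16) has Lipschitz constant at most $K^2/(\operatorname{Im}z)^2\le1/4$. Hence $\tau_N\to\tau(z)$, and by (A.1) $G_{xx}(z)$ converges to the right-hand side of (17). That function is the Cauchy transform of a probability measure, since its reciprocal preserves the upper half-plane and behaves like $z$ at infinity. It follows that $\rho_x\to\rho$ weakly in probability.

We next use a result of Alt, Erdős, Krüger and Nemish [14, Theorems 2.4 and 4.7]. It applies in particular to a Hermitian Gaussian matrix whose entries are independent up to symmetry, with variances at most a constant divided by the dimension and with a bounded diagonal expectation. For every fixed $\kappa>0$, with probability tending to one, the spectrum lies within $\kappa$ of the support of the self-consistent density of states.

For the block of $H$ formed by the $k$ types, this support is that of the measure $\nu$ obtained from (16) with $c_i$ replaced by $N_i/N$. Let $E$ be an atom of $\rho$. In Section 3 we found a fixed interval around $E$ that avoids this support for large $N$. With probability tending to one, the block therefore has no eigenvalue in a smaller interval around $E$.

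On the event $\|\tilde H\|\le3$, whose probability tends to one, eliminating the detuned sites changes this block by $O(1/N)$ in norm at bounded energies. Thus the matrix obtained from $H$ by removing only row and column $x$ also has no eigenvalue in a fixed interval around $E$. By interlacing, $H$ has at most one eigenvalue there, counted with multiplicity.

Since $\rho_x\to\rho$ and $E$ is an isolated atom, this eigenvalue exists with probability tending to one. It converges to $E$, and its weight on $x$ converges to $\rho(\{E\})$. After these finitely many atoms are removed, the rest of $\rho_x$ converges weakly to a measure without atoms, so its largest atom tends to zero. This completes the proof of Theorem 2. ∎

## References

[1] Y. Ahmadian, F. Fumarola and K. D. Miller, Properties of networks with partially structured and partially random connectivity, *Phys. Rev. E* **91**, 012820 (2015).

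[2] K. Truong and A. Ossipov, Statistical properties of eigenvectors and eigenvalues of structured random matrices, arXiv:1708.05345.

[3] L. Benigni, Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices, arXiv:1711.07103.

[4] Y. V. Fyodorov, M. Shcherbina and T. Shcherbina, Eigenvector occupation statistics and extremes in the Rosenzweig–Porter model, arXiv:2611.12858.

[5] G. Cipolloni, L. Erdős and J. Henheik, On a Rosenzweig–Porter-type model, arXiv:2607.02446.

[6] M. Capitaine, C. Donati-Martin, D. Féral and M. Février, Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices, *Electron. J. Probab.* **16**, 1750 (2011).

[7] N. Noiry, Spectral measures of spiked random matrices, *J. Theor. Probab.* **34**, 923 (2021).

[8] S. T. Belinschi, H. Bercovici, M. Capitaine and M. Février, Outliers in the spectrum of large deformed unitarily invariant models, *Ann. Probab.* **45**, 3571 (2017).

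[9] K. E. Bassler, P. J. Forrester and N. E. Frankel, Edge effects in some perturbations of the Gaussian unitary ensemble, *J. Math. Phys.* **51**, 123305 (2010).

[10] J. Alt, R. Ducatez and A. Knowles, Delocalization transition for critical Erdős–Rényi graphs, *Commun. Math. Phys.* **388**, 507 (2021).

[11] S. T. Belinschi and A. Nica, On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution, arXiv:math/0703295.

[12] S. T. Belinschi and H. Bercovici, Atoms and regularity for measures in a partially defined free convolution semigroup, *Math. Z.* **248**, 665 (2004).

[13] J. W. Helton, R. Rashidi Far and R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, *Int. Math. Res. Not.* **2007**, rnm086.

[14] J. Alt, L. Erdős, T. Krüger and Yu. Nemish, Location of the spectrum of Kronecker random matrices, arXiv:1706.08343.

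[15] J. W. Silverstein and S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, *J. Multivariate Anal.* **54**, 295 (1995).

[16] D. Boley and G. H. Golub, A survey of matrix inverse eigenvalue problems, *Inverse Problems* **3**, 595 (1987).

[17] P. Biane, On the free convolution with a semi-circular distribution, *Indiana Univ. Math. J.* **46**, 705 (1997).

[18] L. Erdős, B. Schlein and H.-T. Yau, Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices, *Ann. Probab.* **37**, 815 (2009).

[19] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.* **18**, no. 82 (2013).
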